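# Exact Minimax Risk in Instrumental Factor Models with a Polynomially Growing Time Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the factors of an instrumental factor model can be estimated from $N$ units and $T\asymp N^c$ periods of scalar or functional data. The loadings are i.i.d. and sub-Gaussian relative to the noise. The errors are jointly sub-Gaussian and independent of the loadings and characteristics, and their dependence is otherwise unknown. For every $c>0$ other than $1/2,1/3,\dots$, we show that $N$ times the minimax risk converges to $\operatorname{tr}(\Sigma_g+\Sigma_\gamma-B_m)^{-1}$. Here $\Sigma_g$ and $\Sigma_\gamma$ measure the explained and unexplained loadings, $B_m$ is a Bhattacharyya bound of order $m$ for the unexplained loadings, and $m$ counts the integers $j\ge2$ with $jc<1$. The limit can jump at infinitely many exponents. Characteristics carry all the information for $c<1/2$ exactly when the unexplained loadings are Gaussian. An explicit estimator comes arbitrarily close to the bound. A version of it is asymptotically normal with feasible standard errors, even with irrelevant characteristics, if no linear combination of the unexplained loadings is Gaussian.

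## 1 Introduction

Two methods dominate the estimation of the approximate factor model of Chamberlain and Rothschild (1983). The first is principal component analysis (hereafter, PCA), which Tavakoli et al. (2021) extended to functional data. It is biased in short panels, because the estimated loadings are correlated with the idiosyncratic errors. For this reason the limit theory of Bai (2003) for the factors requires $\sqrt N/T\to0$.

The second method projects the data on observed characteristics before extracting components. It is due to Fan et al. (2016), and Kim and Kim (2023) developed its functional version (hereafter, FPPCA). Projection removes the bias, but it discards the part of the loadings that the characteristics do not explain. In the simulations of Kim and Kim (2023), FPPCA wins with strong characteristics and PCA wins with weak ones. They also leave the limit distribution open.

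Behind this comparison lies a more basic question: how much information about the factors does a panel of a given shape contain? Write the loadings as $g(X_i)+\gamma_i$, where $X_i$ is observed. Let $T\asymp N^c$ with $c\notin\{1/2,1/3,\dots\}$, and let $m$ be the number of integers $j\ge2$ with $jc<1$. Under the assumptions of Section 3, we prove that

$$N\times\text{minimax risk}\ \longrightarrow\ \operatorname{tr}\mathcal I_m^{-1},\qquad \mathcal I_m=\Sigma_g+\Sigma_\gamma-B_m. \tag{1}$$

The matrix $\Sigma_g+\Sigma_\gamma$ is the information available when the loadings are observed, and $\Sigma_g$ is the part that functions of $X_i$ can capture. For one scalar factor and a regular density, $B_m$ is the bound of Bhattacharyya (1946) for the location family of $\gamma_i$. Thus $B_0=0$ and $B_1$ is the Cramér–Rao bound. The unexplained loadings contribute exactly the slack in these classical inequalities.

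Formula (1) has three consequences.

- The familiar boundary $T=N^{1/2}$ is the first in a sequence $N^{1/2},N^{1/3},\dots$. Infinitely many of these are jumps in the risk when $\gamma_i$ is a symmetric mixture of two normals.
- Below $N^{1/2}$, the information reduces to $\Sigma_g$ if and only if $\gamma_i$ is Gaussian.
- If $\gamma_i$ takes finitely many values, or is scalar and uniform, then at every exponent the factors can be estimated as well as if the loadings were observed.

Our estimator enlarges the FPPCA sieve by polynomials in each unit's own estimated loadings, and requires their first $m$ derivatives to average to zero. This device has a history. Geary (1942), Reiersøl (1950), Blanchard et al. (2006) and Ben-Moshe (2021) use non-Gaussianity in place of instruments when errors are Gaussian or mutually independent. Polynomials with mean-zero derivatives, and the special role of the Gaussian law, appear in the work of Mackey et al. (2018) and Jin et al. (2025) on partially linear regression. Evdokimov and Zeleneev (2023) use derivative corrections for small measurement errors. Waterman and Lindsay (1996) and Bonhomme et al. (2024) use the Bhattacharyya basis of a known likelihood to reduce incidental parameter bias. For fixed $T$, Chamberlain (1992) gives an efficiency bound under a conditional mean restriction, and Fortin et al. (2022, 2023) develop inference with instruments or serially uncorrelated errors.

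To our knowledge, the exact risk (1) and its sequence of transitions are new. The central step is the lower bound, which shows that no estimator avoids the variance cost of these corrections. It rests on an exact identity (Lemma B.1) that converts part of a change in the factors into a change in the serial dependence of the errors. No density is required for the loadings.

The result has limits. The upper bound needs $T$ to grow at least like a power of $N$, and at the exponents $1/2,1/3,\dots$ we only bracket the risk between adjacent constants. Our error class imposes neither stationarity nor mixing, both of which Kim and Kim (2023) assume. We do not claim the lower bound for smaller classes that impose them.

Section 2 gives the model and the estimator, and Section 3 states the theory. Section 4 computes examples, and Section 5 concludes. Proofs of the general results are in the Appendix.

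**Notation and Preliminaries:** Let $\mathcal H$ be a real separable Hilbert space, such as $L^2([0,1],\mathbb R)$ or $\mathbb R$. Let $C$ be a fixed injective covariance operator on $\mathcal H$, which will be the average error covariance. Applying the Gram–Schmidt procedure to a basis gives $u_1,u_2,\dots$ with dense span and $\langle u_a,Cu_b\rangle=1\{a=b\}$. We call $\langle x,u_a\rangle$ the $a$-th *score* of $x$. The scores of a $N(0,C)$ element are independent standard normals. For scalar data there is one score, $x/\sigma$, where $\sigma^2=C$.

We identify an element of $\mathcal H^K$ with its array of scores, which has $K$ rows and one column for each $a$. For arrays, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the entrywise inner product and norm. For a random array $\xi$ with $K$ rows, $\Sigma_\xi=E[\xi\xi']\in\mathbb R^{K\times K}$. A *polynomial* in an array depends on finitely many entries, and $\partial^\alpha$ differentiates with respect to these entries. Finally, $P_F$ is the projection on the column space of $F$.

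## 2 Instrumental Factor Model

### 2.1 Model

We observe $X_i$ and $y_{it}\in\mathcal H$ for $i\le N$ and $t\le T$, where

$$y_{it}=\mu_t+\sum_{k=1}^K\lambda_{ik}f_{tk}+\varepsilon_{it},\qquad \lambda_i=g(X_i)+\gamma_i\in\mathcal H^K. \tag{2}$$

The number $K<T$ is fixed, and $F=(f_{tk})$ is a real $T\times K$ matrix. This is the model of Kim and Kim (2023) with a time effect $\mu_t$, which absorbs the mean of the loadings. The function $g$ need not be additive or smooth. Taking $X_i$ constant gives the conventional factor model.

For an estimator $\widehat F$ of rank $K$ we use the loss

$$\mathcal L(\widehat F,F)=\tfrac12|P_{\widehat F}-P_F|^2 .$$

When $\widehat F'\widehat F/T=I_K$, this is the usual criterion $\min_H T^{-1}|\widehat F-FH|^2$ over $K\times K$ matrices $H$.

### 2.2 Estimation

For intuition, take one factor and scalar data. A PCA loading behaves like $\lambda_i+\delta_i$, where $\delta_i$ is a time average of errors and has order $T^{-1/2}$. If the errors are independent of $(\lambda_i,X_i)$, a polynomial instrument $h$ satisfies

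$$E[h(\lambda_i+\delta_i,X_i)\,\varepsilon_{it}]=\sum_{j\ge1}\frac1{j!}\,E[\partial^jh(\lambda_i,X_i)]\;E[\delta_i^j\varepsilon_{it}].$$

The square of the $j$-th term, averaged over $t$, is at most of order $T^{-(j+1)}$. It can dominate the variance $1/N$ only if $T^{j+1}\ll N$. We therefore set the first $m$ mean derivatives to zero, and choose the most relevant instrument that remains.

Fix integers $m\ge0$ and $n>m$, and a number $\tau>0$. In the three steps below, $y_{it}$ denotes the vector of the first $n$ scores (all of them if there are fewer), demeaned across $i$. Put $Y_i=T^{-1/2}(y_{i1},\dots,y_{iT})'$.

*Step 1.* Let $\widetilde U$ hold $K$ leading orthonormal eigenvectors of $\sum_iY_iY_i'$. The pilot loadings are $S_i=\widetilde U'Y_i$.

*Step 2.* Let $\phi_1,\phi_2,\dots$ be basis functions of the characteristics. Consider functions $h_b(s,x)$, with values of the same shape as $s$, whose entries are linear combinations of the entries of $\phi_j(x)s^{\otimes l}$ for $j\le n$ and $0\le l\le n$. The array $b$ collects the coefficients. Let $\widehat h$ solve

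$$\min_b\ \frac1N\sum_i|S_i-h_b(S_i,X_i)|^2+\tau|b|^2\quad\text{subject to}\quad\frac1N\sum_i\partial^\alpha h_b(S_i,X_i)=0,\quad 0\le|\alpha|\le m. \tag{3}$$

The instruments are $W_i=\widehat h(S_i,X_i)$.

*Step 3.* Run the cross-sectional instrumental variable regressions

$$\widehat f_t=\Big(\sum_iW_iS_i'\Big)^{-1}\sum_iW_i\,y_{it}. \tag{4}$$

If the inverse does not exist, set $\widehat F=\sqrt T\widetilde U$.

Problem (3) is a ridge regression with linear constraints, so it has a closed form. Its terms with $l=0$ are the sieve on which FPPCA projects.

## 3 Asymptotic Theory

All limits are taken as $N\to\infty$, with $T$ depending on $N$.

### 3.1 Minimax Risk

**Assumption 3.1 (Loading components).**

(i) The pairs $(X_i,\gamma_i)$ are i.i.d., $X_i$ is independent of $\gamma_i$, and $Eg(X_i)=E\gamma_i=0$. Their law and $g$ do not depend on $(N,T)$.

(ii) $|g(X_i)|$ is bounded, and $E\exp(c_0|\gamma_i|^2)<\infty$ for some $c_0>0$.

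(iii) $\Sigma_\lambda=\Sigma_g+\Sigma_\gamma$ is nonsingular.

The norms in (ii) are those of the scores, so each loading curve has a finite signal-to-noise ratio. The characteristics may be irrelevant, since $g=0$ is allowed.

**Assumption 3.2 (Basis functions).** The $\phi_j$ are bounded, $\phi_1=1$, and their span is dense in $L^2$ of the law of $X_i$.

**Assumption 3.3 (Factors and errors).** For a fixed $\kappa>1$:

(i) $F$ and $(\mu_t)$ are nonrandom, and $|F'F/T-I_K|\le N^{-1/2}$.

(ii) The error array is independent of $\{X_i,\gamma_i\}_{i\le N}$, and $(NT)^{-1}\sum_{i,t}\operatorname{Cov}(\varepsilon_{it})=C$.

(iii) The error scores satisfy $E\exp(\sum_{i,t,a}z_{ita}\varepsilon_{ita})\le\exp(\kappa^2|z|^2/2)$ for every finitely supported $z$.

Condition (i) is the usual normalization, with a vanishing tolerance. Condition (iii) is a sub-Gaussian form of the bounded eigenvalue condition. It allows heteroskedasticity and dependence across units and periods. For large enough $\kappa$ it covers the separable errors $A_N^{1/2}UZ_T^{1/2}$ of Kim and Kim (2023, Assumption 3.7) when $U$ has independent, uniformly sub-Gaussian scores.

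The minimax risk is

$$\mathcal R_{N,T}=\inf_{\widehat F}\ \sup\ E\,\mathcal L(\widehat F,F),$$

where the supremum is over all factors, time effects and error laws satisfying Assumption 3.3. The infimum includes estimators that know $g$ and the law of $(X_i,\gamma_i)$.

To define the information, let $\mathcal W_m$ be the closure in $L^2$ of

$$\{h(\gamma):\ h\text{ a polynomial},\ E\,\partial^\alpha h(\gamma)=0\ \text{ for }0\le|\alpha|\le m\}.$$

Project each entry of $\gamma$ on $\mathcal W_m$ and call the resulting array $\gamma^{(m)}$. Define

$$\rho=\gamma-\gamma^{(m)},\qquad \psi=g(X)+\gamma^{(m)},\qquad B_m=\Sigma_\rho,\qquad \mathcal I_m=\Sigma_\psi=\Sigma_g+\Sigma_\gamma-B_m .$$

We put $\operatorname{tr}\mathcal I_m^{-1}=\infty$ when $\mathcal I_m$ is singular.

**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold, and fix $m\ge0$.*

*(i) Suppose that $m=0$, or that $T^{m+1}\le N^{1-\epsilon}$ for some $\epsilon\in(0,1)$. Then, whether or not $T$ diverges,*

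$$\liminf\ \frac{T}{T-K}\,N\,\mathcal R_{N,T}\ \ge\ \operatorname{tr}\mathcal I_m^{-1}.$$

*(ii) Suppose that $T^{m+2}/N\to\infty$ and that $\mathcal I_m$ is nonsingular. Let $\eta>0$. For all sufficiently large $n$ and, given $n$, all sufficiently small $\tau$, the estimator (4) satisfies*

$$\limsup\ N\sup E\,\mathcal L(\widehat F,F)\ \le\ \operatorname{tr}\mathcal I_m^{-1}+\eta .$$

*(iii) If $T$ satisfies the growth conditions of both (i) and (ii), then $N\,\mathcal R_{N,T}\to\operatorname{tr}\mathcal I_m^{-1}$.*

The estimator uses neither $g$ nor the law of $\gamma_i$, so knowing them does not lower the limit. It uses $C$ only to form the scores. If the errors are independent across units, the covariance of PCA residuals can replace $C$. The number of factors can also be estimated without affecting (ii). Both points are verified at the end of Section B.1.

### 3.2 The Information in the Unexplained Loadings

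In the next result, degenerate normal laws count as Gaussian.

**Proposition 3.1.** *Under Assumption 3.1:*

*(i) $0=B_0\preceq B_1\preceq B_2\preceq\dots\preceq\Sigma_\gamma$.*

*(ii) For $m\ge1$, $\mathcal I_m=\Sigma_g$ if and only if $\gamma$ is Gaussian. If $v'\gamma$ is non-Gaussian for every nonzero $v\in\mathbb R^K$, then $\Sigma_\gamma-B_m$ is nonsingular for every $m$.*

*(iii) If $\gamma$ takes finitely many values, then $B_m=0$ for every $m$.*

*(iv) Let $K=1$, $\mathcal H=\mathbb R$ and $C=1$. Suppose $\gamma$ has an $m$ times continuously differentiable density $p$ on $\mathbb R$, with $p^{(j)}=s_jp$ and $Es_j(\gamma)^2<\infty$ for $1\le j\le m$. Then*

$$B_m=(J^{-1})_{11},\qquad J=\big(E[s_j(\gamma)s_l(\gamma)]\big)_{j,l=1}^m .$$

The expression in (iv) is the classical Bhattacharyya bound. The theorem also measures what is gained by observing the characteristics.

**Corollary 3.1.** *Let Assumptions 3.1 and 3.3 hold, and suppose the $X_i$ are not observed. Then Theorem 3.1 holds with $\mathcal I_m$ replaced by $\Sigma_\lambda-B_m^\lambda$, where $B_m^\lambda$ is computed from the law of $\lambda$. This matrix is nonsingular whenever $\Sigma_g$ is.*

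Thus, when $T$ grows polynomially and $\Sigma_g$ is nonsingular, observing the characteristics affects only the constant in the risk.

### 3.3 Limit Distribution

Assumption 3.3 allows the bias to concentrate on one date, so for inference on a given $f_t$ we impose one more order of constraints. Let $\widehat\varepsilon_{it}=y_{it}-S_i'\widehat f_t$, and define the sandwich matrix

$$\widehat V_t=\Big(\sum_iW_iS_i'\Big)^{-1}\Big(\sum_iW_i\widehat\varepsilon_{it}\widehat\varepsilon_{it}'W_i'\Big)\Big(\sum_iS_iW_i'\Big)^{-1}.$$

**Theorem 3.2.** *Let the conditions of Theorem 3.1(ii) hold, with $n$ and $\tau$ chosen as there. Suppose also that $m\ge1$ and $T^{m+1}/N\to\infty$. Let $t$ be a date at which $f_t$ is bounded and the first $n$ error scores satisfy $(N^{-1}\sum_i\varepsilon_{it}\varepsilon_{it}')^{-1}=O_p(1)$. There are matrices $\widehat H$ and $O$, not depending on $t$, with $O$ orthogonal and $\widehat H'\widehat H\to_pI_K$, such that*

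$$O\,\widehat V_t^{-1/2}(\widehat f_t-\widehat H'f_t)\ \to_d\ N(0,I_K).$$

The Wald statistic is therefore asymptotically $\chi^2_K$. The standard errors need no correction for cross-sectional dependence, because the limiting instruments are centered and independent across units. Any positive exponent $c$ is covered by taking $m$ large enough.

## 4 Examples

Take one factor, scalar data and $C=1$. Put $v_g=\operatorname{Var}g(X)$ and $v_\gamma=\operatorname{Var}\gamma$. For $T\asymp N^c$, the limit of $N\mathcal R_{N,T}$ is as follows.

| Law of $\gamma$ | $c>1/2$ | $1/3<c<1/2$ |
|---|---|---|
| Gaussian | $1/(v_g+v_\gamma)$ | $1/v_g$ |
| Biweight | $1/(v_g+v_\gamma)$ | $1/(v_g+0.3\,v_\gamma)$ |
| Uniform or finitely supported | $1/(v_g+v_\gamma)$ | $1/(v_g+v_\gamma)$ |

**Biweight loadings.** The density $\frac{15}{16}(1-x^2)^2$ on $[-1,1]$ has variance $1/7$ and Fisher information $10$. Hence $B_1=0.7\,v_\gamma$, at any scale.

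**Uniform loadings.** The polynomials divisible by $(1-x^2)^m$ are dense in $L^2[-1,1]$, and their derivatives of orders $1,\dots,m$ integrate to zero. After centering they belong to $\mathcal W_m$. Hence $B_m=0$ for every $m$.

**Infinitely many transitions.** Let $\gamma$ be an equal mixture of $N(a,1)$ and $N(-a,1)$ with $a>0$, so that $p(x)\propto e^{-x^2/2}\cosh(ax)$. We show that $B_{m+1}>B_m$ for infinitely many $m$.

Suppose not. Then $\gamma^{(m)}=w(\gamma)$ is the same for all large $m$. By the proof of Proposition 3.1(iv), $w$ is orthogonal to every $p^{(j)}/p$, and $x-w(x)$ is a finite linear combination of these functions. Thus $w(x)=P_1(x)+P_2(x)\tanh(ax)$ for polynomials $P_1,P_2$.

The entire function $\theta\mapsto\int w(x)p(x-\theta)\,dx$ has all derivatives zero at the origin, so it vanishes. As $\theta\to\pm\infty$ it equals $E(P_1\pm P_2)(\gamma+\theta)+o(1)$. This expectation is a polynomial in $\theta$ with the same leading term as $P_1\pm P_2$. Hence $P_1=P_2=0$ and $\gamma^{(m)}=0$, contradicting Proposition 3.1(ii).

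## 5 Conclusion

Under Assumptions 3.1–3.3, the information in an instrumental factor model with $T\asymp N^c$ is a step function of $c$. The explained loadings always count in full. The unexplained loadings count in full for $c>1/2$, and below that they are discounted by a Bhattacharyya bound whose order rises as the panel gets shorter. A constrained regression on the characteristics and the pilot loadings comes arbitrarily close to this limit.

Three questions remain: the exact risk at the transition exponents, its counterpart for fixed or subpolynomial $T$, and a data-driven choice of $(n,\tau)$.

# Appendix

## A Appell and Hermite Polynomials

Multi-indices are finitely supported on the entries $(k,a)$ of an array. The Appell polynomials of $\gamma$ are defined by

$$\sum_\alpha A_\alpha(\ell)\frac{z^\alpha}{\alpha!}=\frac{e^{\langle z,\ell\rangle}}{Ee^{\langle z,\gamma\rangle}} .$$

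Comparing coefficients gives $E\,\partial^\beta A_\alpha(\gamma)=\alpha!\,1\{\alpha=\beta\}$ and $\ell^\beta=\sum_{\alpha\le\beta}\binom\beta\alpha E[\gamma^{\beta-\alpha}]A_\alpha(\ell)$. Every polynomial therefore satisfies

$$h=\sum_\alpha\frac{E\,\partial^\alpha h(\gamma)}{\alpha!}A_\alpha , \tag{5}$$

and $\mathcal W_m$ is the closed span of $\{A_\alpha(\gamma):|\alpha|>m\}$.

The identity for $\ell^\beta$ expresses $A_\beta$ through $\ell^\beta$ and at most $2^{|\beta|}$ Appell polynomials of lower degree. Since $\sum_{|\beta|=j}E\gamma^{2\beta}\le E|\gamma|^{2j}$, induction on the degree gives

$$\sum_{|\alpha|\le m}EA_\alpha(\gamma)^2<\infty. \tag{6}$$

Let $\xi$ be an array of independent standard normals. Its Hermite polynomials $He_\alpha(\xi)$ are orthogonal with second moments $\alpha!$, and $E[He_\alpha(\xi)h(\xi)]=E\,\partial^\alpha h(\xi)$ for polynomials $h$. If $q$ is an $L^2$ limit of polynomials in $\xi$ of degree at most $m$, then $\|q\|_s\le(s-1)^{m/2}\|q\|_2$ for $s\ge2$, where $\|\cdot\|_s$ is the $L^s$ norm (Janson, 1997, Theorem 5.10).

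If the entries of a random array have all exponential moments, polynomials are dense in its $L^2$ space. For finitely many entries, a function orthogonal to all polynomials defines a signed measure whose Fourier transform is entire with zero Taylor series. Martingale convergence gives the general case.

## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

Part 1 proves (i) and Part 2 proves (ii). Statement (iii) follows because its conditions force $T\to\infty$.

#### Part 1: Lower bound

*The submodel.* Fix $R>0$ and a finite number $d$ of score columns. Take $\mu_t=0$ and

$$F_\theta=\begin{pmatrix}\sqrt T\,I_K\\ \theta\end{pmatrix},\qquad\theta\in[-R/\sqrt N,\ R/\sqrt N]^{(T-K)\times K}.$$

Then $|\theta|\le R\sqrt{KT/N}$, and Assumption 3.3(i) holds for large $N$. The units will be i.i.d. Write $\xi$ for the first $K$ rows of a unit's error scores and $\zeta$ for the other rows. Observing a unit is equivalent to observing

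$$X,\qquad S=\gamma+\xi/\sqrt T,\qquad Z=\theta\lambda+\zeta .$$

Suppose first that $m\ge1$. For $k\le K$ and $a\le d$, Lemma B.1 provides $q_{ka}(\xi)$ with mean zero, with $\|q_{ka}\|_s=O(T^{m/2})$ for every $s$, and with

$$E[q_{ka}(\xi)\mid S]=E[\rho_{ka}\mid S] \tag{7}$$

when $\xi$ is standard normal. Put $M=T^{m/2}N^{\epsilon/4}$. Then $M\le N$ and $M|\theta|=O(N^{-\epsilon/4})$.

Let $\widetilde q_{ka}$ be $q_{ka}1\{|q_{ka}|\le M\}$ minus its mean. It is bounded by $2M$. For every $j$ we have $\|\widetilde q_{ka}-q_{ka}\|_s=O(T^{m/2}N^{-j\epsilon/4})$, so this norm tends to zero.

Let $\kappa_0=\min\{1/2,\kappa^2-1\}$ and $x_0=\kappa_0/(4KdM)$. Choose an odd, continuously differentiable $\chi$ with $|\chi'|\le1$, $|\chi|\le2x_0$, and $\chi(x)=x$ for $|x|\le x_0$. Under $\theta$, give $(\xi,\zeta)$ the density $1-\Delta_\theta$ relative to the standard normal law, where

$$\Delta_\theta(\xi,\zeta)=\sum_{k\le K,\ a\le d}\widetilde q_{ka}(\xi)\,\chi\big((\theta'\zeta)_{ka}\big),\qquad|\Delta_\theta|\le\kappa_0 .$$

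*The submodel is admissible.* The function $\Delta_\theta$ integrates to zero over $\xi$, because $\widetilde q$ is centered. It integrates to zero over $\zeta$, because $\chi$ is odd. So $1-\Delta_\theta$ is a probability density under which $\xi$ and $\zeta$ are each standard normal. This gives Assumption 3.3(ii).

Let $E_0$ denote expectation at $\theta=0$, and let $\varepsilon=(\xi,\zeta)$. Since $\Delta_\theta$ is orthogonal to affine functions and $e^x-1-x\ge0$,

$$E_\theta e^{\langle z,\varepsilon\rangle}=e^{|z|^2/2}-E_0\big[\Delta_\theta\,(e^{\langle z,\varepsilon\rangle}-1-\langle z,\varepsilon\rangle)\big]\le1+(1+\kappa_0)(e^{|z|^2/2}-1)\le e^{(1+\kappa_0)|z|^2/2}.$$

Multiplying over units gives Assumption 3.3(iii).

*Fisher information.* At $\theta=0$ the variables $X,\gamma,\xi,Z$ are independent. By the Cameron–Martin formula, their likelihood ratio at $\theta$ is

$$\Lambda_\theta=L_\theta\,\{1-\Delta_\theta(\xi,Z-\theta\lambda)\},\qquad L_\theta=\exp\big(\langle\theta\lambda,Z\rangle-|\theta\lambda|^2/2\big).$$

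The likelihood ratio of the observed unit is $p_\theta=E_0[\Lambda_\theta\mid X,S,Z]$. Put $V=\theta'(Z-\theta\lambda)$. The derivative in a direction $v$ with $|v|=1$ is

$$\partial_v\Lambda_\theta=\Lambda_\theta\langle v\lambda,Z-\theta\lambda\rangle-L_\theta\sum_{k\le K,\ a\le d}\widetilde q_{ka}\,\chi'(V_{ka})\,\big(v'Z-(v'\theta+\theta'v)\lambda\big)_{ka}. \tag{8}$$

The following bounds hold in every $L^s$ under $E_0$, uniformly in $\theta$ and $v$.

- For each real $s$, $E_0L_\theta^s=E\exp\{s(s-1)|\theta\lambda|^2/2\}$ is bounded for large $N$. Hence $L_\theta^{\pm1}=O(1)$ and $L_\theta-1=O(|\theta|)$.
- We have $V_{ka}=O(|\theta|)$. Hence $\Delta_\theta=O(M|\theta|)$ and $\Lambda_\theta-1=O(N^{-\epsilon/4})$.
- For every $j$, $|\chi'(V_{ka})-1|\le2(|V_{ka}|/x_0)^j=O(N^{-j\epsilon/4})$. Hence $M(\chi'(V_{ka})-1)=o(1)$.

Set $q_{ka}=0$ for $a>d$. Substituting these bounds in (8) gives

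$$\partial_v\Lambda_\theta=\langle v(\lambda-q),Z\rangle+o(1).$$

By Fubini's theorem, $p_\theta$ is absolutely continuous along coordinate lines, with $\partial_vp_\theta=E_0[\partial_v\Lambda_\theta\mid X,S,Z]$. Let $\rho^{[d]}$ be $\rho$ with the columns $a>d$ set to zero. Identity (7) lets us replace the large array $q$ by $\rho^{[d]}$:

$$\partial_vp_\theta=E_0\big[\langle v(\lambda-\rho^{[d]}),Z\rangle\mid X,S,Z\big]+o(1).$$

With $\mathcal I^{[d]}=\Sigma_{\lambda-\rho^{[d]}}$, Jensen's inequality gives $E_0(\partial_vp_\theta)^2\le\operatorname{tr}(v\,\mathcal I^{[d]}v')+o(1)$.

It remains to divide by $p_\theta$. The event $\{p_\theta<1-N^{-\epsilon/8}\}$ has probability $O(N^{-j})$ for every $j$. In every $L^s$ we have $\partial_vp_\theta=O(N)$ and $1/p_\theta\le2E_0[L_\theta^{-1}\mid X,S,Z]=O(1)$. By Hölder's inequality, that event contributes $o(1)$ to $E_0[(\partial_vp_\theta)^2/p_\theta]$. The Fisher information of one unit therefore satisfies, uniformly in $\theta$,

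$$I(\theta)\preceq I_{T-K}\otimes\big(\mathcal I^{[d]}+o(1)I_K\big). \tag{9}$$

If $m=0$, then $\rho=0$. In this case take $\Delta_\theta=0$ and reveal $\lambda$ to the statistician. The information is $I_{T-K}\otimes\Sigma_\lambda$, so (9) holds for every $T$.

*Conclusion.* Give the entries of $\theta$ independent priors with density proportional to $\cos^2(\pi\sqrt Nx/(2R))$. Each has Fisher information $\pi^2N/R^2$. By Lemma C.1, every estimator has Bayes risk

$$E|\widehat\theta-\theta|^2\ge\frac{T-K}{N}\operatorname{tr}\big(\mathcal I^{[d]}+(\pi^2/R^2+o(1))I_K\big)^{-1}.$$

The lower left block of $P_{F_\theta}$ is $T^{-1/2}\theta(I_K+\theta'\theta/T)^{-1}=T^{-1/2}\theta+O(N^{-3/2})$. Let $\widehat\theta$ be $\sqrt T$ times the same block of $P_{\widehat F}$. Since projections are symmetric,

$$\mathcal L(\widehat F,F_\theta)^{1/2}\ge T^{-1/2}|\widehat\theta-\theta|-O(N^{-3/2}).$$

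The limit inferior in (i) is therefore at least $\operatorname{tr}(\mathcal I^{[d]}+\pi^2R^{-2}I_K)^{-1}$. As $d$ exhausts the columns, $\mathcal I^{[d]}\to\Sigma_{\lambda-\rho}=\mathcal I_m$. Letting $R\to\infty$ proves (i).

#### Part 2: Upper bound

In this part all arrays are restricted to their first $n$ columns. Put $U=F/\sqrt T$ and $e_i=T^{-1/2}(\varepsilon_{i1},\dots,\varepsilon_{iT})'$. With bars denoting averages over $i$,

$$Y_i=U(\lambda_i-\bar\lambda)+e_i-\bar e .$$

Let $\omega=T^{-1/2}+N^{-1/2}$. The growth condition gives $\omega^{m+2}=o(N^{-1/2})$.

We write $O_*(a_N)$ for a quantity whose $L^s$ norm on a good event is $O(a_N)$ for every $s$, uniformly over Assumption 3.3 and over $i$. The good event has probability $1-o(1/N)$ and is shrunk finitely many times. An $O_*(\omega)$ quantity exceeds a fixed positive constant with probability $o(1/N)$, so we may assume that it does not. Since $\mathcal L\le K$, the discarded event does not affect the result.

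*Population instruments.* Let $h$ solve the population version of (3), with $(\lambda,X)$ in place of $(S_i,X_i)$. Put $w_i=h(\lambda_i,X_i)$ and $Q=E[\lambda_iw_i']$. Then $Ew_i=0$, and $Q$ is symmetric because a ridge fit is a self-adjoint operation. Lemma B.2 shows that, for $n$ large and then $\tau$ small, $Q$ is nonsingular and

$$\operatorname{tr}(Q^{-1}\Sigma_wQ^{-1})\le\operatorname{tr}\mathcal I_m^{-1}+\eta. \tag{10}$$

In particular, $E[\lambda_i\lambda_i']$ is nonsingular. Fix such $n$ and $\tau$.

*The pilot.* By Lemma C.2, $N^{-1/2}(Y_1,\dots,Y_N)$ is within $O_*(\omega)$ in operator norm of a matrix that has the column space of $U$ and whose $K$-th singular value is bounded below. By Wedin's (1972) bound, $\widetilde U=U+O_*(\omega)$ after an orthogonal rotation of its columns. Such a rotation acts orthogonally on the coefficients in (3) and preserves the constraints, so it leaves $P_{\widehat F}$ unchanged. We assume that it has been made.

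Let $H=\widetilde U'U=I_K+O_*(\omega)$ and $\delta_i=H^{-1}\widetilde U'e_i$. Then $S_i=H(\lambda_i+\delta_i-\bar\lambda-\bar\delta)$, and

$$\delta_i=D\nu_i,\qquad \nu_i=\begin{pmatrix}\sqrt T\,U'e_i\\ e_i\end{pmatrix},\qquad D=H^{-1}\big(T^{-1/2}I_K,\ (\widetilde U-U)'\big)=O_*(\omega). \tag{11}$$

The $\nu_i$ depend only on the errors and have bounded moments by Lemma C.2. It follows that $S_i=\lambda_i+O_*(\omega)$.

The sample moments in (3) are thus within $O_*(\omega)$ of their population values. The population constraints have full rank, because $(E\,\partial^\alpha\lambda^\beta)_{|\alpha|,|\beta|\le m}$ is triangular with nonzero diagonal. Since $\tau>0$, the solution is a smooth function of the moments near these values. Hence the coefficients of $\widehat h-h$ are $O_*(\omega)$.

Define $\widetilde h(\ell,x)=\widehat h(H(\ell-\bar\lambda-\bar\delta),x)$. The coefficients of $\widetilde h-h$ are also $O_*(\omega)$, and by the chain rule

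$$W_i=\widetilde h(\lambda_i+\delta_i,X_i),\qquad\frac1N\sum_i\partial^\alpha\widetilde h(\lambda_i+\delta_i,X_i)=0\quad(|\alpha|\le m). \tag{12}$$

*Removal of the bias.* Let $\bar h_\alpha$ be the integral of $\partial^\alpha\widetilde h$ against the law of $(\lambda,X)$, with the coefficients held fixed. Then $\bar h_\alpha=O_*(1)$. Moreover, $\partial^\alpha\widetilde h-\bar h_\alpha$ is a combination, with $O_*(1)$ coefficients, of finitely many fixed centered functions. Lemma C.3 applies to each of them.

Taylor's formula is finite and exact for polynomials. Applied to (12), it gives

$$0=\bar h_\alpha+\sum_{\beta\ne0}\bar h_{\alpha+\beta}\,O_*(\omega^{|\beta|})+O_*(N^{-1/2})\qquad(|\alpha|\le m).$$

Downward induction on $|\alpha|$ yields

$$\bar h_\alpha=O_*\big(\omega^{m+1-|\alpha|}+N^{-1/2}\big)\qquad(|\alpha|\le m). \tag{13}$$

Expanding $W_i$ in the same way,

$$\frac1N\sum_ie_iW_i'=\sum_\alpha\frac1{\alpha!}\left[\frac1N\sum_i\delta_i^\alpha e_i\big(\partial^\alpha\widetilde h(\lambda_i,X_i)-\bar h_\alpha\big)'+\Big(\frac1N\sum_i\delta_i^\alpha e_i\Big)\bar h_\alpha'\right]. \tag{14}$$

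By Lemma C.3, the first term in brackets is $O_*(\omega N^{-1/2})$ when $\alpha\ne0$. When $\alpha=0$ it is $N^{-1}\sum_ie_iw_i'+O_*(\omega N^{-1/2})$.

The operator norm bound in Lemma C.2 gives $N^{-1}\sum_i\delta_i^\alpha e_i=O_*(\omega^{|\alpha|+1})$. Together with (13), this makes the second term $O_*(\omega^{m+2}+\omega N^{-1/2})$ for every $\alpha$. Therefore

$$\frac1N\sum_ie_iW_i'=\frac1N\sum_ie_iw_i'+O_*\big(\omega^{m+2}+\omega N^{-1/2}\big). \tag{15}$$

*The risk.* Let $\widehat Q=N^{-1}\sum_i\lambda_iW_i'$. Both $\widehat Q$ and $N^{-1}\sum_iS_iW_i'$ equal $Q+O_*(\omega)$. Since $\sum_iW_i=0$, the column space of $\widehat F$ is that of $U+\Xi$, where $\Xi=N^{-1}\sum_ie_iW_i'\widehat Q^{-1}$. Hence

$$\mathcal L(\widehat F,F)=|(I-P_{\widehat F})U(U'U)^{-1/2}|^2\le(1+o(1))\,|\Xi|^2 .$$

The $w_i$ are centered, i.i.d. and independent of the errors. By Assumption 3.3(ii), $N^{-1}\sum_iE[e_i'e_i]$ is the identity. Thus

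$$E\Big|\frac1N\sum_ie_iw_i'Q^{-1}\Big|^2=\frac1N\operatorname{tr}(Q^{-1}\Sigma_wQ^{-1}).$$

Combining this with (10) and (15) proves (ii). ∎

*Unknown $K$.* The pilot bound shows that, with probability $1-o(1/N)$, exactly $K$ singular values of $N^{-1/2}(Y_1,\dots,Y_N)$ exceed $\sqrt\omega$.

*Unknown $C$.* Run Step 1 first on the unstandardized basis coefficients, which are a fixed invertible transformation of the first $n$ scores. The pilot bound still applies, so the residuals, expressed in true scores, are $e_i+O_*(\omega)$. With independent units, $N^{-1}\sum_ie_i'e_i=I+O_*(N^{-1/2})$. Standardizing by the residual covariance therefore multiplies each $Y_i$ on the right by a common matrix $I+O_*(\omega)$. This matrix is absorbed into $\widetilde h$ in the same way as $H$.

### B.2 Lemmas for Theorem 3.1

**Lemma B.1.** *Let $\xi$ be a standard normal array independent of $\gamma$, and let $S=\gamma+\xi/\sqrt T$. For each entry $\rho_{ka}$, the series*

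$$q_{ka}(\xi)=\sum_{|\alpha|\le m}T^{|\alpha|/2}\,\frac{E[\rho_{ka}A_\alpha(\gamma)]}{\alpha!}\,He_\alpha(\xi)$$

*converges in $L^2$. It has mean zero, $\|q_{ka}\|_s=O(T^{m/2})$ for every $s$, and $E[q_{ka}\mid S]=E[\rho_{ka}\mid S]$.*

*Proof.* Orthogonality, the Cauchy–Schwarz inequality and (6) give convergence and $\|q_{ka}\|_2=O(T^{m/2})$. The moment inequality in Appendix A extends this to every $s$. The mean is $E\rho_{ka}=0$.

Let $h$ be a polynomial. Then $h^\circ(\ell)=Eh(\ell+\xi/\sqrt T)$ is a polynomial with $E\,\partial^\alpha h^\circ(\gamma)=E\,\partial^\alpha h(S)$. Using (5) and $\rho_{ka}\perp\mathcal W_m$,

$$E[\rho_{ka}h(S)]=E[\rho_{ka}h^\circ(\gamma)]=\sum_{|\alpha|\le m}\frac{E[\rho_{ka}A_\alpha(\gamma)]}{\alpha!}\,E\,\partial^\alpha h(S).$$

Since $E\,\partial^\alpha h(S)=T^{|\alpha|/2}E[He_\alpha(\xi)h(S)]$, the right side equals $E[q_{ka}h(S)]$. Polynomials in $S$ are dense, so the two conditional expectations agree. ∎

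**Lemma B.2.** *As $\tau\to0$ and then $n\to\infty$, both $Q$ and $\Sigma_w$ converge to $\mathcal I_m$.*

*Proof.* Let $\mathcal S_n\subset L^2$ consist of the scalar sieve functions of $(\lambda,X)$ that satisfy the population constraints. These spaces are finite-dimensional and increasing. As $\tau\to0$, each entry of $w$ converges to the projection of the corresponding $\lambda_{ka}$ on $\mathcal S_n$. Since $\sum_{k,a}E\lambda_{ka}^2<\infty$, it suffices to show that $\psi_{ka}$ is the projection of $\lambda_{ka}=\psi_{ka}+\rho_{ka}$ on the closure $\mathcal S_\infty$ of $\bigcup_n\mathcal S_n$.

Suppose $h$ is a sieve function satisfying the constraints. Then $\ell\mapsto Eh(g(X)+\ell,X)$ is a polynomial satisfying the constraints that define $\mathcal W_m$. Independence of $X$ and $\gamma$ gives $E[\rho_{ka}h(\lambda,X)]=0$. Thus $\rho_{ka}\perp\mathcal S_\infty$.

Next consider $g_{ka}(X)$, and $A_\beta(\lambda-g(X))$ with $|\beta|>m$. Each is a polynomial in $\lambda$ whose coefficients are bounded functions of $X$, and each satisfies the constraints. Approximate the coefficients in $L^2$ using Assumption 3.2. The conditional moments of $\lambda$ given $X$ are bounded, so the approximations and their derivatives converge in $L^2$. By triangularity, the constraints can be restored by subtracting polynomials of degree at most $m$ whose coefficients tend to zero. Hence $g_{ka}(X)\in\mathcal S_\infty$ and $\mathcal W_m\subset\mathcal S_\infty$, so $\psi_{ka}\in\mathcal S_\infty$. ∎

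### B.3 Proofs of Proposition 3.1 and Corollary 3.1

(i) The spaces $\mathcal W_m$ decrease with $m$, and the entries of $\gamma$ belong to $\mathcal W_0$.

(ii) The generating function gives

$$\sum_\alpha E[\gamma_{ka}A_\alpha(\gamma)]\frac{z^\alpha}{\alpha!}=\frac{\partial}{\partial z_{ka}}\log Ee^{\langle z,\gamma\rangle}.$$

So $E[\gamma_{ka}A_\alpha(\gamma)]$ is a joint cumulant of order $|\alpha|+1$. If $\gamma$ is Gaussian, these vanish for $|\alpha|\ge2$, and $\gamma^{(m)}=0$ for $m\ge1$.

Conversely, a finite linear combination of entries of $\gamma$ that is orthogonal to $\mathcal W_m$ has zero cumulants beyond order $m+1$. It is then Gaussian by Marcinkiewicz's theorem, which states that a characteristic function $e^P$ with $P$ a polynomial has $\deg P\le2$ (Lukacs, 1970). If $\mathcal I_m=\Sigma_g$, this applies to all such combinations. If $v'(\Sigma_\gamma-B_m)v=0$, it applies to all combinations of the scores of $v'\gamma$. Both claims follow.

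(iii) Finitely many entries separate the support points. Hermite interpolation gives a polynomial that equals $\gamma_{ka}$ on the support and whose derivatives of orders $1,\dots,m$ vanish there. Hence $\gamma_{ka}\in\mathcal W_m$.

(iv) For polynomials $h$, all the products $h^{(l)}p^{(j)}$ with $j\le m$ are integrable. Integration by parts gives $Eh^{(j)}(\gamma)=(-1)^jE[h(\gamma)s_j(\gamma)]$. Taking monomials shows that $1,s_1,\dots,s_m$ are linearly independent, that $Es_j(\gamma)=0$, and that $E[\gamma s_j(\gamma)]=-1\{j=1\}$.

A dense subspace meets a closed subspace of finite codimension in a dense set. Hence $\mathcal W_m$ is the orthogonal complement of $\{1,s_1,\dots,s_m\}$. So $\rho$ is the projection of $\gamma$ on their span, and $E\rho^2=(J^{-1})_{11}$. ∎

For Corollary 3.1, apply Theorem 3.1 with a constant characteristic and with $\lambda$ in the role of $\gamma$. Suppose $v'\lambda$ is Gaussian. By Cramér's theorem, independent summands of a normal variable are normal (Lukacs, 1970). Each score of $v'g(X)$ is then normal, bounded and centered, hence zero. If $\Sigma_g$ is nonsingular this forces $v=0$, and Proposition 3.1(ii) applies. ∎

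### B.4 Proof of Theorem 3.2

Rotate the pilot as in Part 2 of Section B.1. This rotates the studentized vector and accounts for $O$. Put $\widehat Q_S=N^{-1}\sum_iS_iW_i'$ and $\widehat H=\widehat Q\widehat Q_S^{-1}=I_K+O_*(\omega)$. By (4),

$$\widehat f_t-\widehat H'f_t=(\widehat Q_S')^{-1}\frac1N\sum_iW_i\varepsilon_{it}.$$

Repeat (14) with $\varepsilon_{it}'$ in place of $e_i$. The first bracketed terms are handled as before. For the second, $N^{-1}\sum_i\delta_i^\alpha\varepsilon_{it}$ is $O_*(\omega^{|\alpha|})$ when $\alpha\ne0$ and $O_*(N^{-1/2})$ when $\alpha=0$. By (13), the remainder is $O_*(\omega^{m+1}+\omega N^{-1/2})$, which is $o_p(N^{-1/2})$ under the stated conditions. Hence

$$\sqrt N(\widehat f_t-\widehat H'f_t)=Q^{-1}\frac1{\sqrt N}\sum_iw_i\varepsilon_{it}+o_p(1).$$

Given the errors, the summands are independent and centered. Their average covariance is

$$\Omega=E\Big[w\Big(\frac1N\sum_i\varepsilon_{it}\varepsilon_{it}'\Big)w'\ \Big|\ \varepsilon\Big].$$

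Both $\Omega$ and $\Omega^{-1}$ are $O_p(1)$, because $\Sigma_w$ is nonsingular when $Q$ is. The average conditional fourth moment is also $O_p(1)$. Lyapunov's theorem, applied conditionally, gives a standard normal limit after scaling by $(Q^{-1}\Omega Q^{-1})^{-1/2}$.

Finally, $W_i=w_i+O_*(\omega)$, and $\widehat\varepsilon_{it}=\varepsilon_{it}+O_*(\omega)$ because $f_t$ is bounded. The conditional Chebyshev inequality then gives $N\widehat V_t-Q^{-1}\Omega Q^{-1}\to_p0$. ∎

## C Technical Lemmas

**Lemma C.1** (Van Trees, 1968; Gill and Levit, 1995). *Suppose $N$ i.i.d. observations have a density that is absolutely continuous in each coordinate of a vector $\theta$, with bounded Fisher information $I(\theta)$. Let $\theta$ have a continuously differentiable prior density on a box, vanishing on the boundary, with finite information $I_0$. Then every estimator satisfies*

$$E(\widehat\theta-\theta)(\widehat\theta-\theta)'\succeq\big(N\,E\,I(\theta)+I_0\big)^{-1}.$$

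**Lemma C.2.** *For fixed $n$, the variables $|e_i|$ and $\sqrt T|U'e_i|$ have uniformly bounded moments of every order. The operator norm of $N^{-1/2}(e_1,\dots,e_N)$ is $O(\omega)$ in every $L^s$.*

*Proof.* The first claim follows from Assumption 3.3(iii) and Minkowski's inequality. For the second, let $\mathbf E$ be the $T\times Nn$ matrix of error scores. For unit vectors $x$ and $z$, the variable $x'\mathbf Ez$ is sub-Gaussian with constant $\kappa$. A union bound over $1/4$-nets of the two spheres gives

$$P(\|\mathbf E\|_{\mathrm{op}}>2u)\le2\cdot9^{T+Nn}e^{-u^2/(2\kappa^2)}.$$

Hence $\|\mathbf E\|_{\mathrm{op}}=O(\sqrt T+\sqrt N)$ in every $L^s$. Divide by $\sqrt{NT}$. ∎

**Lemma C.3.** *Let $c_i$ be a fixed centered function of $(\lambda_i,X_i)$ with all moments finite. Let $z_i$ be arrays that depend only on the errors and whose norms have uniformly bounded moments of every order. Then*

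$$\frac1N\sum_ic_i\,\delta_i^\beta z_i=O_*(\omega^{|\beta|}N^{-1/2}).$$

*Proof.* By (11), $\delta_i^\beta$ is a linear functional of $\nu_i^{\otimes|\beta|}$. This functional is the same for all $i$ and has norm at most $|D|^{|\beta|}$. The norm of the sum is therefore at most

$$|D|^{|\beta|}\,\Big|\frac1N\sum_ic_i\,\nu_i^{\otimes|\beta|}\otimes z_i\Big| .$$

Given the errors, the terms of the last sum are independent and centered. For such terms $Z_i$ in a Hilbert space and $s\ge2$, the Marcinkiewicz–Zygmund inequality gives $\|\sum_iZ_i\|_s\le c_s(\sum_i\|Z_i\|_s^2)^{1/2}$, with $c_s$ free of the dimension. The second factor is thus $O(N^{-1/2})$ in every $L^s$. Hölder's inequality completes the proof. ∎
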